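# When Brownian Noise is the Worst Case for Stable and Unstable Scalar LQR under Intermittent Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Under periodic feedback, the cost of linear-quadratic regulation depends on the disturbance only through its variance. Under event-triggered feedback it depends on the whole distribution. We ask when the optimal cost for Brownian noise is a guarantee for all other disturbances of the same variance. We consider the long-horizon cost of a scalar plant with gain $a$, i.i.d. zero-mean disturbances, a fixed delay, and at most a fraction $r$ of transmissions.

For $a>0$ and $r\ge c_0|\ln a|$, where $c_0$ is an absolute constant, we prove that every finite-variance disturbance is cheaper than Brownian noise. The saving is at least of the order of a truncated fourth moment, and this order is exact for symmetric unimodal disturbances.

For Gaussian scale mixtures, such as Laplace and finite-variance Student noise, the Brownian bound holds at every rate if $|a|\le1$, and for $r\ge2.35\ln|a|$ if $|a|>1$. At all remaining rates it holds within a factor $1.14$. For stable plants with bounded disturbances, the bound fails at low rates.

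## 1 Introduction

A networked control system saves communication by letting the sensor decide when a measurement is worth sending. The standard quantitative argument for doing so is due to Åström and Bernhardsson [2]. For an integrator driven by Brownian motion, threshold sampling at rate $r$ gives mean-square error $\sigma^2/(6r)$, one third of the error of periodic sampling. Optimality of this rule, and its counterpart for Ornstein–Uhlenbeck processes, were studied in [3]–[6]. The sources in these works have continuous paths. Real disturbances may be impulsive, skewed or multimodal, and often only their variance is known with confidence.

For non-Gaussian disturbances, the available results are mostly structural. A linear estimator and a symmetric threshold rule are jointly optimal for symmetric unimodal noise [7]–[9]. Without unimodality, asymmetric rules can do better by making silence informative [10]. Policies that are no worse than periodic sampling are constructed in [11]. These results do not compare the optimal costs of different noise laws.

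Etcibasi, Koksal and Ekici [1] study the joint design of scheduler and controller with a delay, a hard budget and non-Gaussian noise. They simulate Gaussian, uniform and Laplace disturbances of equal variance. Periodic scheduling does not distinguish these laws. Their event-triggered policy does, by an amount that changes with the open-loop gain and the rate. This raises the question we address: how bad can a disturbance of given variance be?

Under a bit-rate constraint, the classical answer is that the Gaussian source is the hardest (see [12], and [13] for control). That answer rests on entropy, and it does not apply to packets that carry real numbers. The plant dynamics add a difficulty of their own. A comparison that is exact for Brownian noise cannot afford any loss from the drift.

Our contributions are as follows.

- For arbitrary zero-mean disturbances, $a>0$ and $r\ge c_0|\ln a|$, the optimal cost lies below the Brownian cost by at least a multiple of a truncated fourth moment. For symmetric unimodal disturbances we prove a matching lower bound (Theorem 1).
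- For Gaussian scale mixtures, the Brownian bound holds whenever $r\ge2.35\ln|a|$, which includes all stable plants at all rates. It holds within a factor $1.14$ otherwise (Theorem 2).
- Wherever the Brownian bound holds, the disturbance costs no more than Gaussian noise with one additional step of delay (Corollary 1). Some restriction is necessary for stable plants (Proposition 2).

The proofs test the scheduler's value function against the Green function of the Brownian problem. We borrow two devices. The averaging kernel in Appendix C is the centered equilibrium distribution of Stein's method [14]. Lifting scalar sums to spheres, and conditioning on the variance of a Gaussian mixture, are familiar from sharp moment inequalities [15], [16]. We take the model from [1], but we do not use its optimality theorem.

Section 2 reduces the problem to optimal stopping. Section 3 introduces the benchmark, and Sections 4 and 5 contain the main results.

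## 2 System Model

The plant is
$$X_{k+1}=aX_k+bU_k+W_k,\qquad X_0=0,\qquad a,b\ne0.$$
The $W_k$ are independent copies of a zero-mean variable $W$ with variance $\sigma^2\in(0,\infty)$. The scheduler chooses $D_k\in\{0,1\}$ from the states up to time $k$ and all past actions. At time $k$, the controller knows its past inputs and $(D_j,D_jX_j)$ for $j\le k-\tau$, where $\tau\ge1$ is the delay. Policies are deterministic Borel maps, and no symmetry is imposed on them.

For $q,\rho>0$ and $0<r\le1$, consider
$$P_1:\quad J_N=\inf\ \frac1N\,\mathbb E\Big[\sum_{k=0}^{N-1}(qX_k^2+\rho U_k^2)+qX_N^2\Big]\quad\text{s.t.}\quad\sum_{k=0}^{N-1}D_k\le rN\ \text{ a.s.}$$
Write $J_W^+(r,\tau)=\limsup_NJ_N$ and $J_W^-(r,\tau)=\liminf_NJ_N$.

Let $P>0$ solve $P=q+a^2P-M$, where $M=(abP)^2/(\rho+b^2P)$. Define the increasing affine map
$$\Lambda_\tau(d)=P\sigma^2+M\Big(a^{2\tau}d+\sigma^2\sum_{j=0}^{\tau-1}a^{2j}\Big).$$

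Let $Z_{k+1}=aZ_k+W_k$ with $Z_0=0$. An *estimation scheme* chooses $D_k$ from $Z_0,\dots,Z_k$ and $\hat Z_k$ from $(D_j,D_jZ_j)_{j\le k}$. Its *distortion* is $N^{-1}\sum_{k<N}\mathbb E(Z_k-\hat Z_k)^2$. The following reduction is standard.

**Lemma 1.**

(a) If there are schemes with at most $rN$ transmissions and distortion at most $d+o(1)$, then $J_W^+\le\Lambda_\tau(d)$.

(b) If every sequence of schemes with at most $rN+O(1)$ transmissions has distortion at least $d-o(1)$, then $J_W^-\ge\Lambda_\tau(d)$.

*Proof.* See Appendix A. ∎

If $a<0$ and $W$ is symmetric, passing to $(-1)^kZ_k$ replaces $a$ by $|a|$ in the estimation problem. We do so without further comment.

Write $\mathcal PF(x)=\mathbb EF(ax+W)$ and $\langle f,F\rangle=\int fF\,dx$.

**Definition 1.** A *cycle* consists of an offset $x\in\mathbb R$ and a bounded stopping time $\nu\ge1$ for the process $\mathcal E_0=x$, $\mathcal E_{k+1}=a\mathcal E_k+W_k$. Its rate and distortion are
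$$\frac1{\mathbb E\nu}\qquad\text{and}\qquad\frac1{\mathbb E\nu}\,\mathbb E\sum_{k<\nu}\mathcal E_k^2 .$$
Let $d(r)$ be the infimal distortion among convex combinations of these pairs that have rate at most $r$.

After a transmission at time $t$, a cycle uses the estimate $\hat Z_{t+k}=a^k(Z_t-x)$ and transmits again at $t+\nu$. The function $d$ is finite, convex and nonincreasing on $(0,\infty)$.

**Lemma 2.** We have $J_W^+(r,\tau)\le\Lambda_\tau(d(r))$. Moreover, let $-\lambda$ be a subgradient of $d$ at $r$, and put $g=d(r)+\lambda r$. Then the functions
$$V_0=0,\qquad V_{n+1}=(g-x^2+\mathcal PV_n)_+$$
increase to a limit $V$ satisfying
$$0\le V\le\lambda,\qquad g-x^2\le V-\mathcal PV.\tag{1}$$

*Proof.* See Appendix B. ∎

Only our lower bounds rely on a published optimality theorem, which we state here [7], [9]. *Suppose $W$ has an even density that is nonincreasing on $[0,\infty)$. For every horizon and every price $c>0$, the minimum of $\sum_k\mathbb E[(Z_k-\hat Z_k)^2+cD_k]$ over all schemes is attained with the linear estimator, which sets $\hat Z_k=Z_k$ if $D_k=1$ and $\hat Z_k=a\hat Z_{k-1}$ otherwise.* We call such a $W$ *symmetric unimodal*.

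**Lemma 3.** Let $W$ be symmetric unimodal. Suppose $0\le F\le\lambda'$ and $\mathcal PF-F\le hx^2-g'$, where $h,\lambda'>0$. Then
$$J_W^-(r,\tau)\ge\Lambda_\tau\big((g'-\lambda'r)/h\big).$$

*Proof.* The error of the linear estimator satisfies $F(\mathcal E_{k+1})\le F(a\mathcal E_k+W_k)+\lambda'D_{k+1}$. Taking expectations and summing gives
$$\sum_{k<N}\mathbb E[h\mathcal E_k^2+\lambda'D_k]\ge Ng'-\lambda'.$$
By the theorem just quoted, this holds for every scheme. Apply Lemma 1(b). ∎

## 3 The Brownian Benchmark

Put
$$\alpha=\ln|a|,\qquad\beta=\int_0^1e^{2\alpha t}\,dt,\qquad s^2=\sigma^2/\beta .$$
Let $d\xi_t=\alpha\xi_t\,dt+s\,d\mathcal B_t$, where $\mathcal B$ is a standard Brownian motion. Over one unit of time, $\xi$ has gain $|a|$ and noise variance $\sigma^2$.

The Green function of $\xi$, started at zero and stopped at $\pm\theta$, is
$$p_\theta(x)=\frac1{s^2}\int_{|x|}^\theta e^{\alpha(x^2-y^2)/s^2}\,dy\quad(|x|\le\theta),$$
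and zero elsewhere. Differentiation gives
$$\tfrac{s^2}2p_\theta''-\alpha(xp_\theta)'=-\delta_0+\tfrac12(\delta_\theta+\delta_{-\theta}).\tag{2}$$
Let $T(\theta)=\int p_\theta$ and $\Gamma(\theta)=\int x^2p_\theta$. The function $T$ increases from $0$ to $\infty$. Testing (2) against $x^2$ gives $s^2T+2\alpha\Gamma=\theta^2$.

**Definition 2.** Let $\theta$ solve $T(\theta)=1/r$. The *Brownian distortion* is
$$G(r)=r\,\Gamma(\theta)=\begin{cases}(r\theta^2-s^2)/(2\alpha),&\alpha\ne0,\\[2pt] \sigma^2/(6r),&\alpha=0.\end{cases}\tag{3}$$

This is the error of continuous-time threshold sampling of $\xi$ at rate $r$ [2], [5], [6].

We also need the associated value function. We have
$$T'(y)=\frac2{s^2}\int_0^ye^{\alpha(x^2-y^2)/s^2}dx,$$
and $\Gamma'(y)$ is the same integral with an extra factor $x^2$. Hence $\Gamma'(y)/T'(y)$ is increasing and smaller than $y^2$. Define
$$g_B=\frac{\Gamma'(\theta)}{T'(\theta)},\qquad V_B(x)=\int_{\min(|x|,\theta)}^\theta(g_BT'-\Gamma')\,dy,\qquad\lambda_B=V_B(0).$$
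Then $V_B'$ is Lipschitz, $0\le V_B\le\lambda_B$, and $g_B-\lambda_Br=G(r)$. Almost everywhere,
$$\tfrac{s^2}2V_B''+\alpha xV_B'=(x^2-g_B)\mathbf 1_{\{|x|<\theta\}}\le x^2-g_B.\tag{4}$$

**Proposition 1.** For Gaussian $W$ and all $a\ne0$, $r$ and $\tau$,
$$J^-_{\rm Gauss}(r,\tau)\ge\Lambda_\tau\big((G(r)-\sigma^2)/a^2\big).$$
Consequently, $J^-_{\rm Gauss}(r,\tau+1)\ge\Lambda_\tau(G(r))$.

*Proof.* Let $\phi_d(t)=e^{2\alpha t}d+s^2\int_0^te^{2\alpha v}dv$. Itô's formula and (4) give
$$\mathcal PV_B(x)-V_B(x)\le\int_0^1\phi_{x^2}(t)\,dt-g_B .$$
By Lemma 3, $J^-_{\rm Gauss}\ge\Lambda_\tau(d_*)$, where $d_*$ solves $\int_0^1\phi_{d_*}=G(r)$.

The function $\phi_{d_*}$ is monotone. If it is nondecreasing, then $\phi_{d_*}(1)\ge G(r)$. If it is decreasing and $\alpha<0$, it stays above $s^2/(2|\alpha|)>G(r)$. It cannot be decreasing when $\alpha\ge0$, because it would then be negative. Thus $a^2d_*+\sigma^2\ge G(r)$. Finally, $\Lambda_{\tau+1}(d)=\Lambda_\tau(a^2d+\sigma^2)$. ∎

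## 4 Arbitrary Disturbances

The noise law enters through the truncated fourth moment
$$K_W(r)=\mathbb E\Big[W^2\min\Big(\frac{W^2}{\sigma^2},\frac1r\Big)\Big].$$
It is always positive and finite. As $r\to0$, it increases to $\sigma^2$ times the kurtosis of $W$.

**Theorem 1.** There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $W$ have mean zero and variance $\sigma^2$. Suppose that $a>0$, or that $a<0$ and $W$ is symmetric. If $c_0|\alpha|\le r\le1$, then for every delay $\tau$,
$$J_W^+(r,\tau)\le\Lambda_\tau\big(G(r)-c_1K_W(r)\big).\tag{5}$$
If, in addition, $W$ is symmetric unimodal, then
$$J_W^-(r,\tau)\ge\Lambda_\tau\big(G(r)-c_2K_W(r)\big).\tag{6}$$

*Proof.* See Appendix C. ∎

The rate condition asks for at least $c_0$ transmissions per time constant of the plant, whether the plant is stable or unstable. Since $r\le1$, it concerns plants that are sampled fast relative to that time constant. The condition does not involve the noise law, and for $a>0$ the bound (5) needs no density, symmetry or higher moment. We have not computed the constants.

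The rate condition cannot simply be removed.

**Proposition 2.** If $|a|<1$ and $W$ is bounded, then $J_W^-(r,\tau)>\Lambda_\tau(G(r))$ for all sufficiently small $r$.

*Proof.* We have $|Z_k|\le z$ for some constant $z$. For any schedule, the best estimate $\hat Z_k$ is the conditional mean. The innovations $I_k=\hat Z_k-a\hat Z_{k-1}$ are martingale differences bounded by $2z$.

Given the receiver's past, $I_k$ takes a single value on $\{D_k=0\}$ and has mean zero. Hence $\mathbb E|I_k|\le2\mathbb E[|I_k|D_k]$, and so $\mathbb EI_k^2\le8z^2\,\mathbb ED_k$. Since $\sum_k\mathbb E\hat Z_k^2\le(1-a^2)^{-1}\sum_k\mathbb EI_k^2$, the distortion is at least
$$\frac{\sigma^2-8z^2r}{1-a^2}-o(1).$$
By (3), $G(r)=\sigma^2/(1-a^2)-r\theta^2/(2|\alpha|)$, and $\theta\to\infty$ as $r\to0$. Apply Lemma 1(b). ∎

## 5 Gaussian Scale Mixtures

We call $W$ a *Gaussian scale mixture* if $W=\sqrt S\,\mathcal N$, where $\mathcal N$ is standard normal and $S\ge0$ is independent of $\mathcal N$ with mean $\sigma^2$. Examples are the Laplace, logistic, Bernoulli–Gaussian and finite-variance Student laws. For this class we obtain explicit bounds for every plant and every rate.

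**Theorem 2.** Let $W$ be a Gaussian scale mixture, $a\ne0$ and $0<r\le1$. For every delay $\tau$:

(a) If $r\ge2.35\ln|a|$, and in particular whenever $|a|\le1$, then $J_W^+(r,\tau)\le\Lambda_\tau(G(r))$.

(b) In all cases, $J_W^+(r,\tau)\le\Lambda_\tau(1.14\,G(r))$.

The proof rests on convexity in the squared error.

**Definition 3.** Let $\mathcal C$ be the class of functions $F(x)=\varphi(x^2)$, where $\varphi:[0,\infty)\to[0,\infty)$ is continuous, convex, and tends to zero at infinity.

An even, continuous, compactly supported and piecewise smooth $F$ lies in $\mathcal C$ exactly when $-F'(x)/x$ is nonnegative and nonincreasing on $(0,\infty)$.

**Lemma 4.** If $f,F\in\mathcal C$ and $f$ is integrable, then $f*F\in\mathcal C$. If $W$ is a Gaussian scale mixture, every $V_n$ of Lemma 2 lies in $\mathcal C$.

*Proof.* The elements of $\mathcal C$ are the positive mixtures of the caps $(y^2-x^2)_+$, $y>0$, that are finite at zero. Up to a constant, such a cap is the density of the first coordinate of a uniform point on the sphere of radius $y$ in $\mathbb R^5$.

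The sum of two independent such points is rotation invariant and almost surely nonzero. Its law is therefore a mixture of uniform laws on spheres. So the convolution of two caps is a mixture of caps, and the first claim follows from Tonelli's theorem.

Centered Gaussian densities lie in $\mathcal C$, and $\mathcal C$ is closed under dilation. Conditioning on $S$ shows that $\mathcal P$ preserves $\mathcal C$. The map $F\mapsto(g-x^2+F)_+$ also preserves $\mathcal C$. ∎

**Lemma 5.** Let $W$ be a Gaussian scale mixture. Let $\Theta$ be a bounded positive random variable such that $f=\mathbb Ep_\Theta\in\mathcal C$ and $\mathbb ET(\Theta)=1/r$. Then $d(r)\le r\,\mathbb E\Gamma(\Theta)$.

*Proof.* By Lemma 4, the function $w\mapsto\int f(x)V_n(ax+w)\,dx$ equals $\varphi(w^2)$ for a convex $\varphi$. Let $Q_t$ be the transition semigroup of $\xi$. Jensen's inequality in $S$ gives
$$\langle f,\mathcal PV_n\rangle=\mathbb E\varphi(S\mathcal N^2)\ge\mathbb E\varphi(\sigma^2\mathcal N^2)=\langle f,Q_1V_n\rangle .$$
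For every threshold $y>0$, equation (2) and $0\le V_n\le\lambda$ give
$$\langle p_y,V_n-Q_1V_n\rangle=\int_0^1\Big[Q_tV_n(0)-\frac{Q_tV_n(y)+Q_tV_n(-y)}2\Big]dt\le\lambda .$$
Hence $\langle f,V_n-\mathcal PV_n\rangle\le\lambda$. Let $n\to\infty$ and use (1) to obtain $g/r-\mathbb E\Gamma(\Theta)\le\lambda$. Since $d(r)=g-\lambda r$, the claim follows. ∎

*Proof of Theorem 2.* By Lemmas 2 and 5, part (a) follows once we show $p_\theta\in\mathcal C$. On $(0,\theta)$, put
$$\omega(x)=-\frac{s^2p_\theta'(x)}x=\frac1x-2\alpha p_\theta(x),\qquad\text{so that}\qquad\omega'=-\frac1{x^2}+\frac{2\alpha}{s^2}\,x\omega .$$
If $\alpha\le0$, then $\omega>0$ and $\omega'<0$, as required.

Suppose $\alpha>0$. Then
$$0\le2\alpha xp_\theta(x)\le\int_x^\infty\frac{2\alpha y}{s^2}e^{\alpha(x^2-y^2)/s^2}dy=1,$$
so $0\le x\omega\le1$. Thus $\omega'\le0$ provided $2\alpha\theta^2\le s^2$. To check this condition, note that $\alpha T(\theta)=t(\theta\sqrt{2\alpha}/s)$, where
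$$t(z)=\int_0^z\!\int_0^ye^{(x^2-y^2)/2}\,dx\,dy=\frac{z^2}2-\frac{z^4}{12}+\frac{z^6}{90}-\frac{z^8}{840}+\cdots\tag{7}$$
The alternating series gives $t(1)>0.4265>1/2.35$. Hence $r\ge2.35\alpha$ implies $2\alpha\theta^2<s^2$, which proves (a).

At lower rates we restore membership in $\mathcal C$ by randomizing the threshold. This gives (b), as shown in Appendix D. ∎

Combining the two theorems with Proposition 1 gives a comparison entirely within the discrete-time model.

**Corollary 1.** Under the hypotheses of (5), or of Theorem 2(a),
$$J_W^+(r,\tau)\le J^-_{\rm Gauss}(r,\tau+1),$$
where the Gaussian disturbance has the same variance as $W$.

**Remark 1.** The benchmark is sharp under fast sampling. Sample a continuous-time plant, driven by a zero-mean finite-variance Lévy process, with step $h$, and fix the number of transmissions per second. Then $\alpha/r$ and $G(r)$ do not depend on $h$. Theorem 1 applies to every such noise, and Theorem 2 applies to subordinated Brownian motions, each under its rate condition. For Brownian motion, the lower bound $(G-\sigma^2)/a^2$ of Proposition 1 tends to $G$ as $h\to0$. So in the ranges of Theorem 1 and Theorem 2(a), Brownian motion attains the largest limiting distortion in the respective class.

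## 6 Conclusion

For a scalar plant with positive gain and sufficiently many transmissions per time constant, the cost computed for Brownian noise is a guarantee for every i.i.d. zero-mean disturbance of the same variance. For symmetric unimodal noise, the margin is determined up to constants by a truncated fourth moment. For Gaussian scale mixtures, the guarantee extends to all stable plants at all rates, and it holds within 14% for all unstable plants.

These are statements about optimal costs, and the policies that achieve them may depend on the noise law. We do not know whether the factor $1.14$ can be replaced by one, or whether the Brownian bound holds for unstable plants with arbitrary noise at all rates.

## Appendix A. Proof of Lemma 1

Let $P_N=q$, and define
$$L_k=\frac{abP_{k+1}}{\rho+b^2P_{k+1}},\qquad M_k=L_k^2(\rho+b^2P_{k+1}),\qquad P_k=q+a^2P_{k+1}-M_k .$$
As $N-k\to\infty$, $P_k$ increases to $P$ and $M_k$ increases to $M$. Completing squares shows that a policy of finite cost has total cost
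$$\sigma^2\sum_{k<N}P_{k+1}+\sum_{k<N}M_k\,\mathbb E(Z_k-\tilde Z_k)^2,\qquad\tilde Z_k=-\frac{U_k}{L_k}-(X_k-Z_k).$$

The difference $X_k-Z_k$ is a linear function of past inputs, so both agents know it. By induction on $k$, under deterministic policies $D_k$ is a function of $Z_0,\dots,Z_k$, and the controller's information is equivalent to $(D_j,D_jZ_j)_{j\le k-\tau}$. Thus policies correspond to estimation schemes through $\tilde Z_k=a^\tau\hat Z_{k-\tau}$. For $k<\tau$, the best choice is $\tilde Z_k=0$.

For $k\ge\tau$, independence of the last $\tau$ disturbances gives
$$\mathbb E(Z_k-\tilde Z_k)^2=a^{2\tau}\,\mathbb E(Z_{k-\tau}-\hat Z_{k-\tau})^2+\sigma^2\sum_{j<\tau}a^{2j}.$$
Part (a) follows from $M_k\le M$. For (b), fix $\epsilon>0$ and discard a fixed number of final terms, so that $M_k\ge M-\epsilon$ for the others. The shortened horizon $N'$ has budget $rN'+O(1)$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

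## Appendix B. Proof of Lemma 2

Fix $r'<r''<r$ and $\epsilon>0$. Concatenating finitely many cycles in suitable proportions gives a block of bounded length, with rate below $r''$ and distortion at most $d(r')+\epsilon$. Repeat this block.

If the $\lfloor r''N\rfloor$-th transmission occurs, switch at that moment to periodic transmission with zero offset and period $\lceil1/(r-r'')\rceil$. The hard budget then holds on every path. By the law of large numbers, the probability of a switch tends to zero. The expected error per step after a switch is bounded.

The renewal-reward theorem and Lemma 1(a) now give $J_W^+\le\Lambda_\tau(d(r')+\epsilon)$. Since $d$ is continuous, the first claim follows.

For the second claim, $d(r')\ge g-\lambda r'$ for all $r'>0$. Every cycle therefore satisfies
$$\mathbb E\sum_{k<\nu}(g-\mathcal E_k^2)\le\lambda.\tag{8}$$
By dynamic programming, $V_n(x)$ is the maximum of the left side over stopping times $0\le\nu\le n$, with $\mathcal E_0=x$. Hence $0\le V_n\le V_{n+1}\le\lambda$, and monotone convergence gives (1). ∎

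## Appendix C. Proof of Theorem 1

We prove (5) by contradiction. If it failed, a local average of $V$ would nearly equal the upper bound $\lambda$ at the origin (Step 1). But $V$ is semiconvex (Step 2), and its local average is strictly concave near the origin. These facts are incompatible (Step 3).

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute. We may assume $a>0$.

### Normalization

Rescale space so that $\theta=1$, and put $\eta=s^2$, $\kappa=\alpha/\eta$ and
$$p(x)=\eta\,p_\theta(x)=\int_{\min(|x|,1)}^1e^{\kappa(x^2-y^2)}dy .$$
We have
$$\frac{|\alpha|}r=2\int_0^{\sqrt{|\kappa|}}\!\!\int_0^ye^{\pm(x^2-y^2)}dx\,dy,$$
where the sign is that of $\alpha$. For any $\delta>0$, a large enough $c_0$ therefore ensures $|\kappa|\le\delta$. We choose a small $\delta$ at the end, and no other constant depends on it.

It follows that
$$\int p=\frac\eta r=1+O(\delta),\qquad G(r)=\frac16+O(\delta),\qquad\eta\le2,\qquad\sigma^2=\eta(1+O(\alpha))\le3 .$$

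Let $W^*$ have law $w^2\,\mathbb P(W\in dw)/\sigma^2$. Let $B$ be independent of $W^*$, with density $2(1-t)$ on $[0,1]$. Put
$$Y=BW^*,\qquad\varepsilon^2=\mathbb E\min\big((W^*)^2,1\big),\qquad m=\mathbb E[Y;|Y|\le1].$$
Then $\varepsilon^2/2\le K_W(r)\le2\varepsilon^2$ and $m^2\le\mathbb E\min(Y^2,1)\le\varepsilon^2$. Since $\mathbb E[W^2;W^2\ge\sigma^2/2]\ge\sigma^2/2$, we also have $\varepsilon^2\ge\sigma^2/6$. Hence
$$\alpha=O(\delta\varepsilon^2).\tag{9}$$

The density $k$ of $Y$ is nonincreasing in $|y|$ on each half-line. For bounded $F$, the function $\tilde F(x)=\mathbb EF(x+Y)$ is continuous. Taylor's formula and $\mathbb EW=0$ give, in the sense of distributions,
$$\mathbb EF(x+W)-F(x)=\tfrac{\sigma^2}2\tilde F''(x).\tag{10}$$

By Lemma 2, it suffices to derive a contradiction from
$$d(r)>G(r)-\delta\varepsilon^2.\tag{11}$$
Take $g,\lambda,V$ from that lemma, and put $u=\eta V$, $u_n=\eta V_n$ and $\ell=\eta\lambda$. We claim that
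$$\tfrac17\le g\le C,\qquad c\le\ell\le C.\tag{12}$$

The lower bound on $g$ follows from (11). Since $\lambda r\le g$, we have $g/2\le g-\lambda r/2\le d(r/2)$. The periodic cycle of length $\lceil2/r\rceil$ shows that $d(r/2)\le C$. This gives both upper bounds. Finally, take zero offset and $\nu=\lceil1/(28\eta)\rceil$ in (8). Then $\mathbb E\mathcal E_k^2\le1/14$ for $k<\nu$, so $\ell\ge1/392$.

Define the nonnegative quantity
$$\Xi=\ell-\tilde u(0)+\tfrac12\big(\tilde u(1)+\tilde u(-1)\big).$$

### Step 1. $\Xi\le C\delta\varepsilon^2$

Write $\mathcal Af=\frac12f''-\kappa(xf)'$. By (2), $\mathcal Ap=-\delta_0+\frac12(\delta_1+\delta_{-1})$.

The function $\varphi=(xp)'$ equals $(1+2\kappa x^2)p-|x|$ on $(-1,1)$ and vanishes outside. Its derivative consists of atoms of size one at $\pm1$ and an odd function $\psi$ of total variation $O(1)$.

To compensate for skewness, we add an odd correction to $p$. On $[-1,1]$, let
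$$o(x)=2\int_0^xe^{\kappa(x^2-y^2)}\big(\varphi(y)-\bar\varphi\big)\,dy,$$
where the constant $\bar\varphi$ is chosen so that $o(\pm1)=0$. Extend $o$ by zero. Then $|o|\le Cp$, the derivative $o'$ has total variation $O(1)$, and
$$\mathcal Ao=\psi+O(1)\delta_1+O(1)\delta_{-1}.$$
For small $\delta$, the function $f=p+\kappa m\,o$ is nonnegative.

We test (1) against $f_a(x)=af(ax)$. Since $o$ is odd, (11) gives
$$\langle f_a,g-x^2\rangle=\frac\eta r\big(g-G(r)\big)+O(\alpha)\ge\ell-2\delta\varepsilon^2+O(\alpha).\tag{13}$$

The function $(xf)'$ is supported in $[-1,1]$ and has total variation $O(1)$. Hence $\|f_a-f-\alpha(xf)'\|_1=O(\alpha^2)$. By (10),
$$\langle f_a,\mathcal Pu\rangle=\langle f,u\rangle+\tfrac{\sigma^2}2\langle f'',\tilde u\rangle .$$
Therefore
$$\langle f_a,V-\mathcal PV\rangle=-\langle\mathcal Af,\tilde u\rangle+\kappa\langle(xf)',u-\tilde u\rangle+O(\alpha).\tag{14}$$
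The first term on the right is
$$-\langle\mathcal Af,\tilde u\rangle=\ell-\Xi-\kappa m\langle\psi,\tilde u\rangle+O(\delta\,\Xi).\tag{15}$$

For the second term, we use $\langle F,u-\tilde u\rangle=\mathbb E\langle F-F(\cdot-Y),u\rangle$. If $F$ is supported in $[-1,1]$ and has total variation $O(1)$, this gives
$$\langle F,u-\tilde u\rangle=O\big(\mathbb E\min(|Y|,1)\big)=O(\varepsilon).\tag{16}$$
For $F=\varphi$ we need the finer estimate
$$\langle\varphi,u-\tilde u\rangle=m\langle\psi,u\rangle+O(\varepsilon^2+\Xi).\tag{17}$$

To prove it, note first that the event $|Y|>1$ contributes $O(\varepsilon^2)$. For $|y|\le1$, the difference $\varphi(x)-\varphi(x-y)$ is the sum of three terms:

- the main term $y\psi(x)$;
- an error of $L^1$ norm $O(y^2)$;
- for each $j=\pm1$, a jump term bounded by the indicator that $x$ lies between $j$ and $j+y$.

By monotonicity of $k$, we have $\mathbb P(z<Y\le1)\le k(z)$ for $0<z<1$, and similarly on the negative side. The jump term at $j$ therefore contributes at most
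$$\int u(j+z)k(z)\,dz=\tilde u(j)\le2\,\Xi .$$
This proves (17).

Now insert (15) and (17) into (14), and apply (16) to $F=\psi$ and $F=(xo)'$. Using $|m|\le\varepsilon$ and (9), we obtain
$$\langle f_a,V-\mathcal PV\rangle\le\ell-\Xi+C\delta(\varepsilon^2+\Xi).$$
By (1), this is at least the left side of (13). For small $\delta$, it follows that
$$\Xi\le C\delta\varepsilon^2.\tag{18}$$

### Step 2. The square root of $\Delta=\ell-u$ is Lipschitz

We first show that $u(x)=0$ for $|x|\ge R$, where $R\ge1$ is an absolute constant. Fix such an $x$ and let $F(y)=\ell(y-x)^2$. For $|y-x|\le1$ and $R$ large,
$$\frac{\mathcal PF(y)-F(y)}\eta=\frac\ell\eta\big[2(a-1)y(y-x)+(a-1)^2y^2+\sigma^2\big]\le C(1+\delta|y|+\delta^2y^2)\le y^2-g .$$
For $|y-x|>1$, we have $F(y)\ge\ell$. Induction gives $u_n\le F$ everywhere, so $u(x)=0$.

Consequently, $\ell-\Xi\le\tilde u(0)\le\ell\,\mathbb P(|Y|<R)$. By (12) and (18), $\mathbb P(|Y|<R)\ge0.9$ for small $\delta$.

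Let $\Psi(x)=2+\cos(x/(3R))$. For $|x|<R$,
$$\mathbb E\cos\frac{ax+Y}{3R}\ge0.9\cos1-0.1>\frac13 .$$
By (10), $\mathcal P\Psi\le\Psi-\sigma^2/(54R^2)+O(\delta\eta)$ on $(-R,R)$. For small $\delta$, it follows that $a^2\mathcal P\Psi\le\Psi-c\eta$ there.

The stopping time $\nu=\min\{k:V_{n-k}(\mathcal E_k)=0\}$ is optimal for $V_n(x)$, and $|\mathcal E_k|<R$ for $k<\nu$. Optional stopping applied to $a^{2k}\Psi(\mathcal E_k)$ gives
$$\eta\,\mathbb E\sum_{k<\nu}a^{2k}\le H^2$$
for an absolute constant $H$.

Use the same $\nu$, as a function of the disturbances, from the starting point $x+y$. This adds $a^ky$ to $\mathcal E_k$. With $\Delta_n=\ell-u_n$, there is thus a number $b_0$ such that, for all $y$,
$$0\le\Delta_n(x+y)\le\Delta_n(x)+b_0y+H^2y^2 .$$
Nonnegativity forces $b_0^2\le4H^2\Delta_n(x)$. The right side is therefore at most $(\sqrt{\Delta_n(x)}+H|y|)^2$. Letting $n\to\infty$ shows that $\sqrt\Delta$ is $H$-Lipschitz. In particular, $|\Delta'|\le2H\sqrt\Delta\le C$ almost everywhere.

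### Step 3. $\Xi\ge c\,\varepsilon^2$

For $|x|\le1/4$, (1) and (12) give $\mathcal P\Delta(x)-\Delta(x)\ge\eta(\frac17-\frac1{16})$. Put $x=z/a$. Since $\Delta$ is Lipschitz, for small $\delta$ we obtain $\mathbb E\Delta(z+W)-\Delta(z)\ge\sigma^2/16$ on $|z|\le1/5$. By (10),
$$\tilde\Delta''\ge\tfrac18\quad\text{on }\big[-\tfrac15,\tfrac15\big].\tag{19}$$

Let $\Phi(w)=\mathbb E\Delta(Bw)$, so that $\mathbb E\Phi(W^*)=\tilde\Delta(0)\le\Xi$. Let $\mu(w)$ be the maximum of $\Delta$ between $0$ and $w$. For $0<\gamma<1$, every subsegment of length $\gamma|w|$ contains $Bw$ with probability at least $\gamma^2$. It therefore contains a point where $\Delta\le\Phi(w)/\gamma^2$. By Step 2,
$$\mu(w)\le2\gamma^{-2}\Phi(w)+2H^2\gamma^2w^2.\tag{20}$$

We claim that, for all $w\ne0$,
$$\Phi(w)+\Xi\ge c\min(w^2,1).\tag{21}$$
We treat $w>0$. The argument for $w<0$ is its mirror image.

Suppose first that $w\le1/5$. Let $h=\gamma_1w$, where $\gamma_1\le1/4$, and write $\nabla^2F=F(2h)-2F(h)+F(0)$. Put $F_v(z)=\mathbb E\Delta(z+Bv)$, so that $\tilde\Delta=\mathbb EF_{W^*}$. We show that, for suitable absolute constants $\gamma_1$ and $\gamma$,
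$$\nabla^2F_v\le\frac{h^2}{16}+C\big(\Phi(w)+\Phi(v)\big)\quad\text{for all }v\ne0.\tag{22}$$

*Case $|v|>w/2$.* Taylor's formula gives, almost everywhere,
$$F_v''(z)=\frac2{v^2}\big[\Delta(z+v)-\Delta(z)-v\Delta'(z)\big].$$
Let $\zeta=\sqrt{\mu(v)}/|v|+4H\gamma_1$. For $0\le z\le2h$, both $\sqrt{\Delta(z)}$ and $\sqrt{\Delta(z+v)}$ are at most $\zeta|v|$. Hence
$$F_v''\le2\zeta^2+4H\zeta\le\tfrac1{32}+(2+128H^2)\zeta^2 .$$
By (20),
$$\zeta^2\le4\gamma^{-2}\Phi(v)/v^2+4H^2\gamma^2+32H^2\gamma_1^2 .$$
For small $\gamma_1$ and $\gamma$, we get $F_v''\le\frac1{16}+C\Phi(v)/v^2$ on $[0,2h]$. Since $h\le|v|$, this gives (22).

*Case $|v|\le w/2$.* For $0\le z\le2h$, the point $z+Bv$ lies either in $[0,w]$ or between $0$ and $v$. So (20) gives
$$\nabla^2F_v\le2\max\big(\mu(w),\mu(v)\big)\le4\gamma^{-2}\big(\Phi(w)+\Phi(v)\big)+4H^2\gamma^2w^2 .$$
Requiring also $\gamma\le\gamma_1/(8H)$ gives (22).

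Average (22) over $v=W^*$ and compare with (19). This gives $h^2/8\le h^2/16+C(\Phi(w)+\Xi)$, which is (21) for $w\le1/5$.

For $1/5<w\le4R$, the density of $Bw$ is at least $1/(20R)$ times that of $B/5$. Thus $\Phi(w)\ge\Phi(1/5)/(20R)$. For $w>4R$, Step 2 gives $\Phi(w)\ge\ell\,\mathbb P(B\ge1/4)\ge c$. This completes the proof of (21).

Averaging (21) over $w=W^*$ gives $2\,\Xi\ge c\,\varepsilon^2$. For small $\delta$, this contradicts (18). Hence (11) is false, and (5) holds with $c_1=\delta/2$.

### Step 4. The lower bound

Let $u_B=\eta V_B$. Define $\chi=x^2-g_B-\kappa xu_B'$ on $[-1,1]$, and $\chi=1-g_B>0$ outside. By (4),
$$\tfrac12u_B''\le\chi,\qquad\chi+\kappa xu_B'\le x^2-g_B .$$
The function $\chi$ is even and continuous, and its first two derivatives are $O(1)$ on $(-1,1)$. Its corners at $\pm1$ are concave, because $\chi'(1-)=2+O(\delta)>0$. Thus $\chi''\le C$ as a measure.

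If $W$ is symmetric, so is $Y$, and therefore $\tilde\chi\le\chi+C\varepsilon^2$. By (9) and (10),
$$\mathcal PV_B(x)-V_B(x)\le\frac{\sigma^2}\eta\tilde\chi(ax)+\frac{u_B(ax)-u_B(x)}\eta\le\chi(x)+\kappa xu_B'(x)+C\varepsilon^2\le x^2-g_B+C\varepsilon^2 .$$
Lemma 3 and $g_B-\lambda_Br=G(r)$ give (6). ∎

## Appendix D. Proof of Theorem 2(b)

By part (a), we may assume $\alpha>0$. Rescale space so that $s^2=2\alpha$. With $t$ as in (7), we then have $\alpha T(y)=t(y)$ and $\alpha\Gamma(y)=y^2/2-t(y)$.

Let $A$ take values in $[1,\sqrt3]$, with $\mathbb P(A>y)=y(3-y^2)/2$. Put $\Theta=x_0A$, where $x_0$ is chosen so that $\mathbb ET(\Theta)=1/r$.

**The function $f=\mathbb Ep_\Theta$ lies in $\mathcal C$.** For $x>0$, let
$$\omega(x)=-\frac{s^2f'(x)}x=\frac{\mathbb P(\Theta>x)}x-2\alpha f(x).$$
Then $\omega'=x(\omega-n)$, where
$$n(x)=\begin{cases}x^{-3},&0<x<x_0,\\ x_0^{-3},&x_0\le x<\sqrt3\,x_0,\\ 0,&x\ge\sqrt3\,x_0.\end{cases}$$
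The function $n$ is nonincreasing, and $\omega$ vanishes from $\sqrt3\,x_0$ onward. Hence
$$0\le\omega(x)=\int_x^\infty y\,e^{(x^2-y^2)/2}\,n(y)\,dy\le n(x).$$
So $\omega'\le0$ and $f\in\mathcal C$. By Lemmas 2 and 5, it remains to show that $\mathbb E\Gamma(\Theta)\le1.14\,\Gamma(\theta)$, where $T(\theta)=1/r$.

**$\Gamma(y)$ is concave in $y^4$.** The derivative of $\alpha\Gamma$ with respect to $v=y^2$ is
$$\frac12\int_0^1\big(1-e^{-v(1-z^2)/2}\big)\,dz .$$
This is concave in $v$ and vanishes at zero, so its ratio to $v$ is nonincreasing. Thus $\Gamma$ is an increasing concave function of $y^4$ that vanishes at zero. By Jensen's inequality,
$$\mathbb E\Gamma(\Theta)\le\Gamma(\theta)\max\big(1,\mathbb E\Theta^4/\theta^4\big).\tag{23}$$

**$T(y)$ is convex in $1/y$.** This is equivalent to $(y^2t')'\ge0$. Since $t''=1-yt'$,
$$\frac{e^{y^2/2}}y\,(y^2t')'=ye^{y^2/2}+(2-y^2)\int_0^ye^{x^2/2}dx=\sum_{j\ge0}\frac{2j-3}{4j^2-1}\,\frac{y^{2j+1}}{2^jj!}\ge3y-\frac{y^3}6+\frac{y^5}{120}>0 .$$
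Jensen's inequality gives $T(\theta)=\mathbb ET(\Theta)\ge T\big(1/\mathbb E[\Theta^{-1}]\big)$. Hence $\theta\ge1/\mathbb E[\Theta^{-1}]$.

Finally, $A$ has density $\frac32(y^2-1)$, so
$$\frac{\mathbb E\Theta^4}{\theta^4}\le\mathbb E[A^4]\,\big(\mathbb E[A^{-1}]\big)^4=\frac{108\sqrt3+3}{35}\Big(\frac32-\frac34\ln3\Big)^4<1.135 .$$
Together with (23), this completes the proof. ∎

## References

[1] A. Y. Etcibasi, C. E. Koksal, and E. Ekici, "Separation is optimal for LQR under intermittent feedback," arXiv:2603.27833, 2026.

[2] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[3] M. Rabi, G. V. Moustakides, and J. S. Baras, "Adaptive sampling for linear state estimation," *SIAM J. Control Optim.*, 2012.

[4] A. Goldenshluger and L. Mirkin, "On minimum-variance event-triggered control," *IEEE Control Syst. Lett.*, 2017.

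[5] T. Z. Ornee and Y. Sun, "Sampling and remote estimation for the Ornstein–Uhlenbeck process through queues: Age of information and beyond," *IEEE/ACM Trans. Netw.*, 2021.

[6] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling for a class of continuous Markov processes," *IEEE Trans. Inf. Theory*, 2021.

[7] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, 2011.

[8] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, 2013.

[9] J. Chakravorty and A. Mahajan, "Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints," *IEEE Trans. Autom. Control*, 2017.

[10] A. Molin and S. Hirche, "Event-triggered estimation of linear systems: An iterative algorithm and optimality properties," arXiv:1203.4980, 2012.

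[11] D. Antunes and B. Asadi Khashooei, "Consistent event-triggered methods for linear quadratic control," *Proc. IEEE CDC*, 2016.

[12] A. Lapidoth, "On the role of mismatch in rate distortion theory," *IEEE Trans. Inf. Theory*, 1997.

[13] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, 2019.

[14] J. Pike and H. Ren, "Stein's method and the Laplace distribution," *ALEA Lat. Am. J. Probab. Math. Stat.*, 2014.

[15] R. Latała and K. Oleszkiewicz, "A note on sums of independent uniformly distributed random variables," *Colloq. Math.*, 1995.

[16] A. Eskenazis, P. Nayar, and T. Tkocz, "Gaussian mixtures: Entropy and geometric inequalities," *Ann. Probab.*, 2018.
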